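\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Vor}{\operatorname{Vor}}
\newcommand{\Vorloc}{\operatorname{Vor}^{\operatorname{loc}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Why Don't Analytic Networks Prefer Their Submodels?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting a hidden neuron from a network leaves a submodel. Ribot, Alexandr and Seigal proved that, for multilayer perceptrons with analytic activations, this submodel is not preferred when the deleted neuron is non-polynomial: the targets that have a locally nearest network function in the submodel form a set with empty interior. We give a simpler proof of their theorem at full strength. We write down one integral over parameter space that is infinite for every such target, but has finite mean for a Gaussian target. This integral replaces the covering estimate, the finite-dimensional slices and the Baire category argument of the original proof. We also do without tangent cones and the universal approximation theorem. The proof shows in addition that these targets have Gaussian probability zero.
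\end{abstract}

\section{Introduction}

Fitting a network to a target $h$ means looking for a point near $h$ in the set $\cF$ of functions that the architecture can compute. Inside $\cF$ lies the set $\cF'$ of functions that need one neuron fewer. \citet{RAS} say that there is \emph{proximity bias} toward $\cF'$ if, for all $h$ in some nonempty open set, the distance to $h$ has a local minimum on $\cF$ at a point of $\cF'$.

Their main theorem on multilayer perceptrons (MLPs), Theorem~3.15 of that paper, rules this out when the activations are analytic and the deleted neuron is non-polynomial. It allows any depth, any widths and any hidden layer. The reason is that putting the neuron back imposes more equations on a local minimizer than the subnetwork has parameters. Most of the work lies in turning this count into a statement about the infinite-dimensional space of targets.

A random plane curve shows how to do this quickly. Let $M\colon[0,1]\to\RR^2$ be a random $C^1$ curve whose points $M(t)$ have uniformly bounded densities. Since $1/|s|$ is locally integrable in the plane, $\int_0^1 dt/|M(t)|$ has finite mean. Since $1/|t|$ is not locally integrable on the line, the same integral is infinite whenever the curve meets the origin. So the curve almost surely misses the origin. We run this argument with the $p$ parameters of the subnetwork in place of $t$, and $p+1$ moments of the residual in place of $M$.

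\subsection{Summary of contributions}

We give a self-contained proof of both assertions of \citet[Theorem~3.15]{RAS}, under the same hypotheses; see Theorem~\ref{thm:main}. It consists of one application of Tonelli's theorem (Proposition~\ref{prop:criterion}) and three short lemmas of calculus. It also yields a further conclusion: for a Gaussian target, almost surely no local minimizer lies in the submodel. Section~\ref{sec:discussion} compares the two proofs step by step. We do not revisit the other results of that paper, such as those on polynomial networks and attention.

\subsection{Related work}

\paragraph{Subnetworks and local minima.}
The framework and the theorem are due to \citet{RAS}, and theirs is the only earlier proof we know. We keep its starting point: reinsert the neuron, test the residual against powers of one feature times a column of a Jacobian, and use analyticity to see that these test functions are independent. \citet{GKM} show that a shallow monomial network can favor subnetworks when local minima are taken in parameter space. The theorem here concerns local minima in function space.

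\paragraph{Moments from one neuron.}
Differentiating a neuron in its incoming weights to produce monomials is a step in the proof of universal approximation by \citet{LLPS}. It is the only step of that proof that we need. \citet{LSLS} obtain vanishing moments at local minima from an added exponential neuron.

\paragraph{Zeros of random fields.}
The principle that a smooth random map $\RR^p\to\RR^{p+1}$ with bounded densities almost surely has no zeros is known as Bulinskaya's lemma \citep[Lemma~11.2.10]{AT}. Proposition~\ref{prop:criterion} is an instance of it, which we prove directly. The device of integrating a negative power of the field is also known; see \citet[Section~5]{NS}. \citet{BD} use Gaussian targets and a version of Bulinskaya's lemma to show that the loss of a shallow analytic network is almost surely Morse away from redundant parameters. Our contribution is to apply these ideas to proximity bias.

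\section{Proximity bias}

Let $\cH$ be a separable real Hilbert space, let $\cF'\subseteq\cF\subseteq\cH$, and write $\ell_h(f)=\|h-f\|^2$. The \emph{Voronoi cell} and the \emph{local Voronoi cell} of $\cF'$ are
\begin{align*}
\Vor_\cF(\cF')&=\{h\in\cH:\ \ell_h|_\cF\text{ has a global minimizer in }\cF'\},\\
\Vorloc_\cF(\cF')&=\{h\in\cH:\ \ell_h|_\cF\text{ has a local minimizer in }\cF'\},
\end{align*}
where $\cF$ carries the norm topology. Clearly $\cF'\subseteq\Vor_\cF(\cF')\subseteq\Vorloc_\cF(\cF')$. Proximity bias toward $\cF'$ means that the last set contains a ball.

A \emph{Gaussian target} is a random element
\[
h=h_0+\sum_n\sigma_ng_n\varphi_n,
\]
where $h_0\in\cH$, $(\varphi_n)$ is an orthonormal basis, the $g_n$ are independent standard normal variables, and $\sigma_n>0$ with $\sum_n\sigma_n^2<\infty$. The series converges almost surely, and $\EE\|h-h_0\|^2=\sum_n\sigma_n^2$.

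\begin{restatable}{proposition}{criterion}\label{prop:criterion}
Let $p\ge1$, and let $f_\theta,v_0(\theta),\dots,v_p(\theta)\in\cH$ be $C^1$ functions of $\theta\in\RR^p$. Let $B$ be the set of $h\in\cH$ such that, for some $\theta$, the vectors $v_0(\theta),\dots,v_p(\theta)$ are linearly independent and orthogonal to $h-f_\theta$. Then every Gaussian target almost surely lies outside $B$, and $B$ has empty interior.
\end{restatable}

\begin{proof}[Proof idea]
Near the origin, $|s|^{-p}$ is integrable in $\RR^{p+1}$ but not in $\RR^p$. Argue as for the plane curve. The full proof is in Appendix~\ref{app:criterion}.
\end{proof}

\section{Multilayer Perceptrons}

\begin{definition}
Fix widths $(d_0,\dots,d_L)$ and activations $\rho_1,\dots,\rho_{L-1}\colon\RR\to\RR$, which act on vectors entrywise. The \emph{neural model} of this MLP consists of all functions
\[
A_L\circ\rho_{L-1}\circ A_{L-1}\circ\dots\circ\rho_1\circ A_1,\qquad A_j(y)=W_jy+b_j,
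\]
with $W_j\in\RR^{d_j\times d_{j-1}}$ and $b_j\in\RR^{d_j}$. As in \citet{RAS}, the readout is linear.
\end{definition}

\begin{restatable}{theorem}{maintheorem}\label{thm:main}
Let $\mu\ne0$ be a finite Borel measure on $\RR^{d_0}$ that has compact support and a Lebesgue density, and let $\cH=L^2(\mu,\RR^{d_L})$. Let $\cF\subseteq\cH$ be the neural model of an MLP whose activations are real-analytic and nonconstant. Fix a hidden layer $k$ for which $\rho_k$ is not a polynomial, and let $\cF'$ be the model obtained by replacing $d_k$ with $d_k-1$.
\begin{enumerate}
\item There is no proximity bias toward $\cF'$. Furthermore, every Gaussian target almost surely lies outside $\Vorloc_\cF(\cF')$.
\item If $k=1$ and $d_L=1$, then $\Vor_\cF(\cF')=\Vorloc_\cF(\cF')=\cF'$.
\end{enumerate}
\end{restatable}

\begin{proof}[Proof idea]
Let $\eta$ be the input to layer $k$, and let $u$ be the derivative of the output with respect to the first pre-activation of layer $k+1$. Differentiating in the weights of the reinserted neuron shows that the residual at a local minimizer is orthogonal to every $\eta^\alpha u$. For part~1, apply Proposition~\ref{prop:criterion} to $u,\eta_1u,\dots,\eta_1^pu$. In part~2 we have $\eta(x)=x$, so the residual vanishes by the Weierstrass theorem. The full proof is in Appendix~\ref{app:mlp}.
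\end{proof}

\begin{remark}[Ambient space]
\citet{RAS} define the ambient space as the closed span $\cH_0$ of $\cF$, and identify it with $L^2(\mu,\RR^{d_L})$ by universal approximation. We do not need this identification. Adding a vector of $\cH_0^\perp$ to the target changes $\ell_h|_\cF$ by a constant, so absence of proximity bias in $L^2$ implies its absence in $\cH_0$.
\end{remark}

\section{Discussion}\label{sec:discussion}

The table lists what each part of the original proof is replaced by. Numbers in the middle column refer to \citet{RAS}.

\begin{center}\small
\begin{tabular}{p{0.19\textwidth}p{0.42\textwidth}p{0.28\textwidth}}
\toprule
Step & Original proof & This proof\\
\midrule
Equations at a local minimizer & Tangent and normal cones (2.2, A.1, B.6) and universal approximation (B.11) & Differentiation in the weights of one neuron\\[3pt]
Constant minimizers & A separate argument from the density of the span of $\cF$ (B.1, B.2, B.7) & An explicit choice of weights, after which the general argument applies\\[3pt]
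From equations to empty interior & Compact parameter sets that avoid the constants, closed sets of targets, a finite cover to construct slices, a covering estimate on each slice (B.13), and the Baire category theorem & The integral~\eqref{eq:integral}\\
\bottomrule
\end{tabular}
\end{center}

The last row is the main saving. The covering estimate needs Lipschitz constants and lower bounds on singular values that are uniform in the parameter, so the original proof must localize and then reassemble the pieces. The integral needs no uniform bounds. Its weight cancels the degeneration of the test functions, and its divergence is checked near a single parameter.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system.

\clearpage
\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{Proof of Proposition~\ref{prop:criterion}}\label{app:criterion}

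\criterion*

\begin{proof}
Let $\Omega\subseteq\RR^p$ be the open set where the $v_j(\theta)$ are linearly independent, and put
\[
M_h(\theta)=\bigl(\langle h-f_\theta,v_j(\theta)\rangle\bigr)_{j=0}^p\in\RR^{p+1}.
\]
For a Gaussian target, $M_h(\theta)$ is a Gaussian vector. Its covariance is the Gram matrix of the vectors $Sv_j(\theta)$, where $S$ is the bounded injective operator with $S\varphi_n=\sigma_n\varphi_n$. Let $\Delta(\theta)$ be the square root of the determinant of this matrix. On $\Omega$, the function $\Delta$ is continuous and positive, and the density of $M_h(\theta)$ is at most $1/\Delta(\theta)$.

Let $\kappa(s)=|s|^{-p}\,\mathbf 1_{|s|\le1}$, with $\kappa(0)=\infty$, and define
\begin{equation}\label{eq:integral}
I(h)=\int_\Omega\kappa\bigl(M_h(\theta)\bigr)\,\Delta(\theta)\,e^{-|\theta|^2}\,d\theta .
\end{equation}
The integrand is nonnegative and Borel in $(h,\theta)$. Tonelli's theorem and the density bound give
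\[
\EE\,I(h)\le\int_{\RR^{p+1}}\kappa(s)\,ds\ \int_{\RR^p}e^{-|\theta|^2}\,d\theta<\infty .
\]
On the other hand, if $h\in B$, then $M_h(\theta_0)=0$ for some $\theta_0\in\Omega$. As $M_h$ is differentiable, $|M_h(\theta)|=O(|\theta-\theta_0|)$. So near $\theta_0$ the integrand is at least a positive multiple of $|\theta-\theta_0|^{-p}$, and $I(h)=\infty$. Hence a Gaussian target almost surely lies outside $B$.

Finally, a Gaussian target with $\sum_n\sigma_n^2<R^2$ lies within distance $R$ of $h_0$ with positive probability. Since $h_0\in\cH$ and $R>0$ are arbitrary, $B$ contains no ball.
\end{proof}

\section{Proofs of Multilayer Perceptron Results}\label{app:mlp}

\maintheorem*

Let $\theta\in\RR^p$ list the weights and biases of the smaller network, so that $\cF'=\{f_\theta:\theta\in\RR^p\}$. Let $\eta_\theta(x)\in\RR^{d_{k-1}}$ be the output of layer $k-1$, with $\eta_\theta(x)=x$ if $k=1$. Let $z_\theta(x)\in\RR^{d_{k+1}}$ be the output of $A_{k+1}$, and let $\Psi_\theta$ be the rest of the network, which is the identity if $k=L-1$. Thus $f_\theta=\Psi_\theta\circ z_\theta$. We set
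\[
u_\theta=(\partial_1\Psi_\theta)\circ z_\theta\colon\ \RR^{d_0}\to\RR^{d_L}.
\]
The functions $f_\theta(x)$, $\eta_\theta(x)$ and $u_\theta(x)$ are analytic in $(\theta,x)$. Any function that is jointly smooth in a parameter and in $x$ defines a smooth map from the parameter to $\cH$, with derivatives computed pointwise. Indeed, its Taylor remainders are uniform on the compact support of $\mu$.

\begin{lemma}\label{lem:moments}
If $f_\theta$ is a local minimizer of $\ell_h|_\cF$, then $\langle h-f_\theta,\ \eta_\theta^\alpha u_\theta\rangle=0$ for every multi-index $\alpha$.
\end{lemma}

\begin{proof}
Reinsert the neuron with incoming weights $a$, bias $b$ and outgoing weights $te_1$, where $e_1$ is the first standard basis vector. This gives a smooth curve
\[
t\mapsto\Psi_\theta\circ\bigl(z_\theta+t\,\rho_k(a\cdot\eta_\theta+b)\,e_1\bigr)
\]
in $\cF$, along which $\ell_h$ has a local minimum at $t=0$. Therefore
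\[
\bigl\langle h-f_\theta,\ \rho_k(a\cdot\eta_\theta+b)\,u_\theta\bigr\rangle=0\qquad\text{for all }a,b.
\]
Applying $\partial_a^\alpha$ at $a=0$ gives $\rho_k^{(|\alpha|)}(b)\,\langle h-f_\theta,\ \eta_\theta^\alpha u_\theta\rangle=0$. Since $\rho_k$ is not a polynomial, the first factor is nonzero for some $b$.
\end{proof}

\begin{lemma}\label{lem:weights}
Every $f\in\cF'$ equals $f_\theta$ for some $\theta$ such that, as functions on $\RR^{d_0}$, the first feature $\eta_{\theta,1}$ is nonconstant and $u_\theta\not\equiv0$.
\end{lemma}

\begin{proof}
The first condition is automatic if $k=1$, and the second if $k=L-1$. Start with any $\theta$ that represents $f$. If $f_\theta$ is nonconstant, then some coordinate of $\eta_\theta$ is nonconstant, and by the chain rule some $(\partial_l\Psi_\theta)\circ z_\theta$ is not identically zero. Renumber the neurons in layers $k-1$ and $k+1$, when these layers are hidden, so that both indices are $1$.

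If $f_\theta$ is constant, choose new weights. Set $W_k=0$ and $W_{k+1}=0$. Give every other $W_j$ a $1$ in position $(1,1)$ and zeros elsewhere, and set all biases except $b_{k+1}$ and $b_L$ to zero. This network is constant, and
\[
\eta_{\theta,1}(x)=(\rho_{k-1}\circ\dots\circ\rho_1)(x_1),\qquad u_\theta=(\rho_{L-1}\circ\dots\circ\rho_{k+1})'(b_{k+1,1})\,e_1,
\]
where an empty composition is the identity. Both compositions are nonconstant, because a nonconstant analytic function maps nondegenerate intervals onto nondegenerate intervals. Choose $b_{k+1}$ so that $u_\theta\ne0$. Then adjust $b_L$, on which $u_\theta$ does not depend, so that $f_\theta=f$.
\end{proof}

The last lemma and its proof are standard \citep{Mit}; we include them for completeness.

\begin{lemma}\label{lem:zeros}
An analytic function $g\not\equiv0$ on $\RR^{d_0}$ is nonzero $\mu$-almost everywhere.
\end{lemma}

\begin{proof}
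Each zero of $g$ has finite order, so it lies in one of the countably many sets $\{\partial^\alpha g=0,\ \nabla\partial^\alpha g\ne0\}$. These are smooth hypersurfaces, so they are Lebesgue null and hence $\mu$-null.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that $\ell_h|_\cF$ has a local minimizer in $\cF'$. Write it as $f_\theta$ with $\theta$ as in Lemma~\ref{lem:weights}. By Lemma~\ref{lem:zeros}, $u_\theta\ne0$ almost everywhere.

For part~1, consider the smooth maps $v_j(\theta)=\eta_{\theta,1}^{\,j}u_\theta$, $0\le j\le p$, from $\RR^p$ to $\cH$. At the chosen $\theta$ they are orthogonal to $h-f_\theta$, by Lemma~\ref{lem:moments}. A nontrivial linear combination of them is $q(\eta_{\theta,1})\,u_\theta$ for a polynomial $q\ne0$. As $\eta_{\theta,1}$ takes infinitely many values, $q(\eta_{\theta,1})\not\equiv0$, so the combination is nonzero almost everywhere by Lemma~\ref{lem:zeros}. Since $\mu\ne0$, the $v_j(\theta)$ are linearly independent. Thus $\Vorloc_\cF(\cF')$ lies in the set $B$ of Proposition~\ref{prop:criterion}, which proves part~1.

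For part~2, we have $\eta_\theta(x)=x$, and $u_\theta$ is scalar and bounded on the support of $\mu$. By Lemma~\ref{lem:moments}, the function $(h-f_\theta)u_\theta\in L^2(\mu)$ is orthogonal to all polynomials. These are dense in $L^2(\mu)$ by the Weierstrass theorem, so $(h-f_\theta)u_\theta=0$ and $h=f_\theta\in\cF'$. Hence $\Vorloc_\cF(\cF')\subseteq\cF'\subseteq\Vor_\cF(\cF')\subseteq\Vorloc_\cF(\cF')$.
\end{proof}

\end{document}
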